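# Path-Specific Effects with a Hidden Recanting Witness: One Proxy Suffices, and a Complete Criterion for Any Number of Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of a treatment along a single mediating path is identified when all treatment-induced mediator–outcome confounders, or recanting witnesses, are measured. Wu, Bai and Cui (2026) identify it for a hidden witness from two conditionally independent proxies, neither of which may affect the mediator. We show that one proxy can suffice if it does affect the mediator. The witness may be discrete or continuous, and its measurement mechanism is unknown. We give two bridge formulas and a multiply robust, asymptotically normal estimator. For a witness with $k\ge3$ levels, a mediator with $d$ levels and an outcome with at least $k$ levels, generic identification holds exactly when the proxy has at least $k(2d-1)$ levels. We then allow any number of proxies with any pattern of direct effects. For a categorical witness with $k\ge3$ and sufficiently rich observed variables, we give a necessary and sufficient graphical criterion for generic identification. In that setting, three of the five exclusion restrictions in the diagram of Wu et al. can be dropped together, and the other two cannot.

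## 1 Introduction

Causal mediation analysis asks how much of the effect of a treatment $A$ on an outcome $Y$ is transmitted by a mediator $M$. The usual answer splits the average treatment effect into natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001). This split is not identified when a variable $L$ is affected by $A$ and confounds $M$ and $Y$. Such a variable is called a recanting witness (Avin et al., 2005). The effect along the path $A\to M\to Y$ remains identified if $L$ is measured (Miles et al., 2020).

Proximal causal inference replaces an unmeasured variable by a pair of proxies (Kuroki and Pearl, 2014; Miao et al., 2018; Cui et al., 2024). Dukes et al. (2023) and Bai et al. (2026) apply it to mediation under baseline confounding. Wu et al. (2026) apply it to a hidden recanting witness. Their diagram has two proxies $Z$ and $W$ and excludes five arrows:
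$$A\to W,\qquad Z\to Y,\qquad Z\to M,\qquad W\to M,\qquad Z\to W.$$
In their application, for instance, homework time may have no direct effect on test scores. They list possibly invalid proxies as a topic for future work. Zhang et al. (2026) allow $Z\to M$, but they also use two proxies and target interventional effects instead.

In this paper, we determine how many proxies and which exclusions the path-specific effect requires.

1. **One proxy suffices.** For a general witness, a single proxy that affects the mediator identifies the effect under completeness and bridge conditions (Theorems 3.1 and 3.2). In the categorical case we find the exact number of levels it needs (Theorem 3.3).
2. **A complete criterion.** For a categorical witness and any number of proxies preceding the mediator, we characterize the diagrams that generically identify the effect (Theorem 4.1). They include the diagram of Wu et al. and the diagram that excludes only $A\to W$ and $Z\to Y$.
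3. **Inference.** We obtain root-$n$ estimators in both settings (Section 5).

Several earlier results are close to ours. Our one-proxy independence conditions are those of Assumption Set 2 of Guo et al. (2026a), stated there for a baseline confounder, with the second proxy deleted. Single-proxy methods for total effects use a proxy of a potential outcome (Park et al., 2024) or a known error mechanism (Kuroki and Pearl, 2014; Vollmer et al., 2026). We use neither. Instead, the outcome acts as a measurement of the hidden variable, as in Hu and Schennach (2008).

Latent class parameters are classically identified from three conditionally independent measurements (Kruskal, 1977; Allman et al., 2009); see Guo et al. (2026b) for causal functionals. Hu and Shum (2012), Stanghellini and Vantaggi (2013), Allman et al. (2015) and Gordon et al. (2023) treat particular classes of dependent measurements. The cross-ratio in the proof of Lemma S3 is borrowed from Hu and Shum and from Allman et al. (2015). Our criterion also covers diagrams in which the effect is identified although the latent parameters are not.

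Section 2 sets out notation. Section 3 treats one proxy, and Section 4 treats any number of proxies. Section 5 develops inference, Section 6 gives examples, and Section 7 discusses limitations. All proofs are in the Supplementary Material at the end.

## 2 Preliminaries

### 2.1 Notation

Let $X$ be baseline covariates and let $A\in\{0,1\}$. We write $L$ and $M$ for the variables that Wu et al. call $M_1$ and $M_2$. The proxies $V=(V_1,\dots,V_J)$ precede $M$. We observe $O=(X,A,V,M,Y)$.

In a *categorical model*, $L$ has $k$ levels and each observed variable $u$ has $d_u\ge2$ levels. We then suppress $X$, since the results apply within each of its levels. The parameter $\theta$ consists of strictly positive conditional probability tables.

A quantity is *identified at* $\theta$ if it takes the same value at every $\theta'$ with the same observed law. It is *generically identified* if this holds for Lebesgue almost every $\theta$. It is *generically unidentified* if this fails for almost every $\theta$.

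### 2.2 Identification with an observed recanting witness

Put $C=(L,V)$. The effect along $A\to M\to Y$ is $\psi-E[Y(0)]$, where
$$\psi=E\big[Y\big(M(C(0),1),C(0),0\big)\big].$$
Assume consistency and positivity, together with
$$\{Y(m,a),C(a)\}\perp A\mid X,\qquad Y(m)\perp M\mid C,A,X,$$
$$M(c,a)\perp\{C,A\}\mid X,\qquad \{Y(m,a),C(a)\}\perp M(c,a')\mid X.$$
Then $E[Y(0)]$ is identified by adjustment for $X$, and Miles et al. (2020) show that
$$\psi=\int E[Y\mid m,v,l,A=0,x]\,dP(m\mid v,l,A=1,x)\,dP(v,l\mid A=0,x)\,dP(x).\tag{2.1}$$
We take (2.1) as the target. In the model of Wu et al., and in that of Section 3, $v$ integrates out of (2.1). What remains is exactly their target.

## 3 Identification with one proxy

### 3.1 Outcome-model-based identification

In this section $V=Z$ is a single proxy, and the state spaces are arbitrary unless stated otherwise.

**Assumption 3.1 (Proxy variable).** (i) $Z\perp A\mid L,X$. (ii) $Z\perp Y\mid L,A,M,X$.

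**Assumption 3.2 (Positivity).** The function $\pi(X)=P(A=0\mid X)$ is bounded away from zero, and $0<P(A=1\mid L,X)<1$. The law of $M$ given $(L,X,A=1)$ has a density $\rho(M,L,X)$ with respect to its law given $(L,X,A=0)$. Both $Y$ and $(1-A)\rho$ are square integrable.

Under these assumptions, (2.1) becomes
$$\psi=E[(1-A)\rho Y/\pi].\tag{3.1}$$

**Assumption 3.3 (Completeness of $Z$).** If $g(A,M,L,X)$ is square integrable and $E[g\mid Z,X]=0$, then $g$ is almost surely a function of $(A,L,X)$, and $E[g\mid L,X]=0$.

By Assumption 3.1(i), every function of the latter kind has $E[g\mid Z,X]=0$. Assumption 3.3 says that there are no others. It requires $Z$ to affect $M$.

Define two classes of functions, both determined by the observed law:
$$\mathcal N=\{b(A,M,Y,X)\in L^2:\ E[(1-2A)b\mid Z,X]=0\},$$
$$\mathcal H=\text{the closed linear span in }L^2\text{ of }\{\phi(M)\,b:\ \phi\text{ bounded},\ b\in\mathcal N\}.$$

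**Assumption 3.4 (Bridge function $h$).** Some $h\in\mathcal H$ equals $Y$ on $\{A=0\}$.

If $M$ has finitely many levels, it is enough to solve one linear integral equation in $L^2$ for each level $m$:
$$E[(1-2A)\,h_m(A,M,Y,X)\mid Z,X]=0,\qquad h_m(0,m,y,x)=y.\tag{3.2}$$
We may then take $h=h_M$.

**Theorem 3.1 (Outcome bridge formula).** Under Assumptions 3.1–3.4, every such $h$ satisfies
$$\psi=E\left[\frac{A\,h(A,M,Y,X)}{P(A=0\mid X)}\right].$$

The reason is that a function in $\mathcal N$ has a latent conditional mean that does not depend on the mediator and is balanced between the arms. The bridge therefore carries the outcome regression from the control arm to the treated arm, and reweights the witness at the same time. Wu et al. use two bridges for these two tasks.

### 3.2 Weighting-based identification

Here $M$ has finitely many levels.

**Assumption 3.5 (Completeness of $Y$).** If $g(A,M,L,X)$ is square integrable and $E[g\mid A,M,Y,X]=0$, then $g=0$.

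**Assumption 3.6 (Bridge function $q$).** For each $m$, some square-integrable $q_m(Z,X)$ satisfies
$$E[q_m(Z,X)\mid A,M,Y,X]=A\,I(M=m)\quad\text{on }\{(A,M)\ne(0,m)\}.\tag{3.3}$$

**Theorem 3.2 (Weighting formula).** Under Assumptions 3.1, 3.2, 3.5 and 3.6,
$$\psi=E\left[\frac{(1-A)\,Y\,q_M(Z,X)}{P(A=0\mid X)}\right].$$

**Remark 3.1.** Both formulas need $Y$ to be informative about $L$. If it is not, we may append any measurement $W$ with $Z\perp(W,Y)\mid L,A,M,X$ to the arguments of $b$ and $h$ and to the conditioning sets in Assumptions 3.5 and 3.6. The same proofs then identify (3.1).

### 3.3 The number of proxy levels

**Theorem 3.3 (Sharp threshold).** Consider the categorical model defined by Assumption 3.1, with $k\ge3$ and $d_Y\ge k$. If
$$d_Z\ge k(2d_M-1),$$
then Assumptions 3.3–3.6 hold for almost every $\theta$, and $\psi$ is generically identified. Otherwise $\psi$ is generically unidentified.

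## 4 Identification with any number of proxies

Order the observed variables as $A,V_1,\dots,V_J,M,Y$. A *proxy diagram* contains the arrows $A\to L$, $A\to M$, $A\to Y$ and $M\to Y$, and arrows from $L$ to every proxy, to $M$ and to $Y$. Each remaining forward arrow between observed variables may be present or absent. Its categorical model consists of the positive laws that factorize according to the diagram. An unmeasured common cause of $L$ and $Y$, which Wu et al. allow, preserves this factorization.

Let $\mathrm{pa}(u)$ be the *observed* parents of $u$, and let $\mathrm{fa}(u)=\mathrm{pa}(u)\cup\{u\}$. Define a strict partial order on the observed variables by
$$u\prec w\iff\mathrm{fa}(u)\subseteq\mathrm{pa}(w).$$
Let $N$ be the set of proxies that are not parents of $Y$. Let $T$ be the shortest nonempty final segment of the list $V_1,\dots,V_J,M,Y$ such that every earlier member of the list is a parent of every member of $T$.

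Consider the following two conditions.

- **(G1)** Some member of $N$ is a parent of $M$. No proxy that lies in $N$, or has a parent in $N$, is a child of $A$.
- **(G2)** Some proxy is not a child of $A$. The set $T\cup\{A\}$ contains three variables that are pairwise incomparable under $\prec$.

**Theorem 4.1 (Complete criterion).** Fix a proxy diagram.

(i) Suppose that (G1) or (G2) holds. Then $\psi$ is generically identified for every $k\ge2$, provided that
$$d_M,d_Y\ge\max(k,3),\qquad d_{V_j}\ge 3+4k\,d_M\prod_{i>j}d_{V_i}\quad(1\le j\le J).\tag{4.1}$$

(ii) Suppose that neither holds. Then $\psi$ is generically unidentified for every $k\ge3$, whatever the numbers of levels of the proxies, mediator and outcome.

Under (G2), the proof recovers the joint law of $(L,O)$, up to a relabeling of $L$ that may depend on the proxies. Under (G1), that law need not be identified. For $J=1$, (G2) cannot hold, so the diagram of Section 3 is the only one that identifies $\psi$.

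The diagram of Wu et al. satisfies (G2) with the triple $\{Z,W,M\}$. So does a much larger diagram.

**Corollary 4.1 (Two exclusions suffice).** Let $V=(Z,W)$, and let $A\to W$ and $Z\to Y$ be the only absent arrows. Then $\psi$ is generically identified if $d_Y\ge k$ and $d_Z\ge4kd_M+3$, even when $W$ and $M$ are binary. If either arrow is added and $k\ge3$, then $\psi$ is generically unidentified.

## 5 Semiparametric inference

### 5.1 Multiple robustness

We return to Section 3, with a general witness and finitely many mediator levels. Put $\eta(X)=E[Ah_M\mid X]/\pi(X)$, and define
$$U=\sum_m h_m\{A\,I(M=m)+(1-2A)q_m\},\qquad \varphi=\frac{U-(1-A)\eta}{\pi}+\eta.$$
A superscript $*$ denotes working versions of these functions. We take them to be square integrable, with $\pi^*$ bounded away from zero and $h_m^*(0,m,y,x)=y$.

**Theorem 5.1 (Multiple robustness).** Suppose that Assumptions 3.1 and 3.2 hold, that (3.2) and (3.3) have solutions, and that either Assumption 3.3 or Assumption 3.5 holds. Then
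$$E[\varphi^*]-\psi=E\Big[\frac{1-2A}{\pi^*}\sum_m(h_m^*-h_m)(q_m^*-q_m)\Big]+E\Big[\Big(\frac{\pi}{\pi^*}-1\Big)(\eta-\eta^*)\Big].$$
In particular, $E[\varphi^*]=\psi$ if one of $(h_m)$ and $(q_m)$ is correct and one of $\pi$ and $\eta$ is correct.

### 5.2 Debiased machine learning and maximum likelihood

Let $\hat\psi$ be the cross-fitted sample mean of $\hat\varphi$ over $n$ independent observations, with a fixed number of equal folds (Chernozhukov et al., 2018). We impose $\hat h_m(0,m,y,x)=y$ and write $\|\cdot\|$ for the $L^2$ norm.

**Theorem 5.2 (Cross-fitting).** In the setting of Theorem 5.1, let $q_m$, $\hat q_m$ and $1/\hat\pi$ be bounded by a constant. Suppose that, in each fold, the nuisance estimators converge in $L^2$, in probability, to $\pi$, $\eta$ and fixed solutions $h_m,q_m$. Suppose also that
$$\sum_m\|\hat h_m-h_m\|\,\|\hat q_m-q_m\|+\|\hat\pi-\pi\|\,\|\hat\eta-\eta\|=o_p(n^{-1/2}).$$
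Then $\sqrt n(\hat\psi-\psi)$ converges to a centered normal law with variance $\operatorname{Var}(\varphi)$. The sample variance of $\hat\varphi$ is consistent for this variance.

Neither (3.2) nor (3.3) contains another nuisance function, so the bridges can be learned separately.

**Proposition 5.1 (Categorical models).** In any of our categorical models in which $\psi$ is generically identified, its maximum likelihood estimator is root-$n$ asymptotically normal and efficient at almost every $\theta$.

## 6 Examples

### 6.1 One proxy for a continuous witness

Let $P(A=1)=1/2$, and let $L$ given $A$ be normal with mean $A$ and variance one. Put
$$Z_1=L+\epsilon_1,\qquad Y=A+M+L+\epsilon_2,\qquad s(l)=\Phi(l/\sqrt2)/2.$$
Here $\Phi$ is the standard normal distribution function. The $\epsilon_i$, and $S_0,S_1$ below, are independent standard normal noises. Consider three designs.

- (a) $Z=Z_1$ is scalar, and $M$ is binary with $P(M=1\mid A,L,Z)=s(L)\{1+I(Z_1>A)\}/2$.
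- (b) $Z=(Z_1,Z_2)$, where $Z_2$ is independent noise, uniform on $\{0,1,2\}$. The mediator is as in (a), with $I(Z_2>A)$ in place of $I(Z_1>A)$.
- (c) $Z=(Z_1,S_0,S_1)$, and $M=L+A+S_A+\epsilon_3$ is continuous.

Theorem 3.1 applies to all three, with $h=Y\exp\{-A(Y-1-M)\}$. In design (b), Theorems 3.2 and 5.1 also apply, with bounded $q_m$.

### 6.2 Adding arrows to the two-proxy diagram

Start from the diagram of Wu et al., whose optional arrows are $A\to Z$ and $W\to Y$. Under (4.1) and for $k\ge3$, Theorem 4.1 gives the following.

| Arrows added | $\psi$ is generically | Reason |
|---|---|---|
| None | identified | triple $\{Z,W,M\}$ |
| $Z\to M$, with or without $W\to M$ | unidentified | chains $A\prec Z\prec M$ and $W\prec Y$ |
| $W\to M$ only | unidentified | chains $A\prec Z$ and $W\prec M\prec Y$ |
| $Z\to W$, with any of the above | identified | triple $\{Z,W,Y\}$ |

Dependence between the proxies can thus restore identification. The table also shows that genericity is essential, because the unidentified models in the middle rows are null subsets of models in the last row.

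## 7 Discussion

A direct effect of a proxy on the mediator need not obstruct identification, and it can replace a second proxy. This has a cost. Assumption 3.3 asks more of $Z$ than the completeness conditions of Wu et al., and the outcome must be informative about the witness. The one-proxy model therefore does not contain theirs.

Theorem 4.1 covers both diagrams, but only for categorical variables and generic parameters. We do not claim that the bounds (4.1) are sharp, that the criterion is necessary when $k=2$, or that the estimator in Theorem 5.2 is efficient. These questions remain open, as does uniform inference near the exceptional parameters.

## Supplementary Material

Throughout, $\circ$ denotes the entrywise product, $\mathbf 1$ is a vector of ones, and $\Psi=P(A=0)\psi$ in categorical models.

### S1 Proofs for Section 3

**Proof of Theorem 3.1.** Take $b\in\mathcal N$, and put $g=E[(1-2A)b\mid A,M,L,X]$. By Assumption 3.1(ii), conditioning also on $Z$ does not change $g$. Hence $E[g\mid Z,X]=0$. By Assumption 3.3, $g=g(A,L,X)$ and $E[g\mid L,X]=0$.

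For bounded $\phi$, put $\bar\phi=E[\phi(M)\mid A=1,L,X]$. In both arms,
$$E[\{(1-A)\rho+A\}\phi(M)\mid A,L,X]=\bar\phi .$$
Since $(1-A)\rho-A=\{(1-A)\rho+A\}(1-2A)$, it follows that
$$E[\{(1-A)\rho-A\}\,\phi(M)\,b/\pi]=E[\bar\phi\,g/\pi]=0.$$
The square-integrable function $\{(1-A)\rho-A\}/\pi$ is therefore orthogonal to $\mathcal H$. Thus $E[Ah/\pi]=E[(1-A)\rho h/\pi]$, which equals $\psi$ by (3.1). ∎

**Proof of Theorem 3.2.** Put $g_m=E[q_m\mid A,M,L,X]$. By Assumption 3.1(ii), conditioning also on $Y$ does not change $g_m$. Apply Assumption 3.5 to
$$\{g_m-A\,I(M=m)\}\,I\{(A,M)\ne(0,m)\}.$$
By (3.3), this function vanishes. Assumption 3.1(i) then gives
$$P(M=m\mid A=0,L,X)\,g_m(0,m,L,X)=E[q_m\mid A=0,L,X]=E[q_m\mid A=1,L,X]=P(M=m\mid A=1,L,X).$$
Hence $E[q_M\mid A=0,M,L,X,Y]=\rho$, and (3.1) finishes the proof. ∎

**Proof of Theorem 3.3.** Let $\mathcal E$ be the space of arrays $(x_{a,m})$, with $x_{a,m}\in\mathbb R^k$, such that $\sum_mx_{0,m}=\sum_mx_{1,m}$. Its dimension is $D=k(2d_M-1)$.

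Let $r_z$ be the array with entries $P(Z=z,M=m\mid A=a,L=l)$. Assumption 3.1(i) says that $r_z\in\mathcal E$. Put $p=\sum_zr_z$. We may use $p,r_1,\dots,r_{d_Z-1}$ as smooth coordinates for the tables of $Z$ and $M$. Given $p$, these $d_Z-1$ arrays range over an open subset of $\mathcal E^{d_Z-1}$.

Let $t_m\in\mathcal E$ equal $p_{1,m}$ in positions $(0,m)$ and $(1,m)$, and zero elsewhere. Write $\alpha_a$ and $\mu(m)$ for the vectors with entries $P(A=a,L=l)$ and $E[Y\mid A=0,m,l]$.

*Suppose that $d_Z\ge D$.* For almost every $\theta$, the $r_z$ span $\mathcal E$, and each matrix $\{P(y\mid a,m,l)\}_{y,l}$ has rank $k$.

The orthogonal complement of $\mathcal E$ consists of the arrays $(1-2a)c$ with $c\in\mathbb R^k$. This gives Assumption 3.3. The rank condition gives Assumption 3.5. It also lets us choose $h_m$ with
$$E[h_m\mid a,m',l]=\alpha_{0,l}\,\mu_l(m)/\alpha_{a,l}$$
and $h_m(0,m,y)=y$, which solves (3.2). Any solution of $\sum_zq_m(z)r_z=t_m$ solves (3.3).

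The observed matrices $\{P(a,z,m,y)\}_{z,y}$ have rank $k$. So every $\theta'$ with the same observed law also satisfies Assumption 3.5. By Theorem 3.2, it has the same $\psi$.

*Suppose that $d_Z<D$.* Fix a level $m_0$. The array $t_{m_0}$ is nonzero modulo $p$. Modulo $p$, the span of the $r_z$ is generated by at most $D-2$ freely varying vectors in a space of dimension $D-1$. Hence $t_{m_0}$ lies outside this span for almost every $\theta$.

Choose a linear functional
$$\lambda(x)=\sum_m\big(c_{1,m}^\top x_{1,m}-c_{0,m}^\top x_{0,m}\big)$$
that vanishes at every $r_z$ but not at $t_{m_0}$. Adding the same vector to every $c_{a,m}$ does not change $\lambda$ on $\mathcal E$. We may therefore arrange that $\sum_mc_{a,m}^\top p_{a,m}=0$ for $a=0$, and hence also for $a=1$.

Since $k\ge3$, some $\xi\ne0$ is orthogonal to $\alpha_0$ and $\alpha_1$. Put $G_{a,m}=I+\delta\,\xi c_{a,m}^\top$. Let $u_{a,m}(y)$ have entries $\alpha_{a,l}P(y\mid a,m,l)$, and make the replacements
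$$r_{z,a,m}\mapsto G_{a,m}r_{z,a,m},\qquad u_{a,m}(y)\mapsto G_{a,m}^{-\top}u_{a,m}(y).$$
The new $r_z$ lie in $\mathcal E$ and remain normalized. The new $u_{a,m}(y)$ still sum over $y$ to $\alpha_a$. For small $\delta$, they therefore define a parameter in the model. The observed probabilities $u_{a,m}(y)^\top r_{z,a,m}$ are unchanged.

The new value of $\Psi$ is $\sum_m\{\alpha_0\circ\mu(m)\}^\top G_{0,m}^{-1}G_{1,m}\,p_{1,m}$. Its derivative at $\delta=0$ is
$$\sum_m\xi^\top\{\alpha_0\circ\mu(m)\}\,\lambda(t_m).$$
Neither $\xi$ nor $\lambda$ depends on the table of $Y$. The derivative is thus a nonzero linear function of $\mu$, and it is nonzero for almost every such table. ∎

### S2 Proof of Theorem 4.1(i)

Write $u<w$ for the order $A,V_1,\dots,V_J,M,Y$. For a configuration $o$ of the observed variables, let $\theta_u(o)\in\mathbb R^k$ have entries $P(o_u\mid o_{\mathrm{pa}(u)},L=l)$. For $u=A$, use the joint probabilities $P(A=a,L=l)$ instead. Let $f_S(o)$ be the entrywise product of $\theta_u(o)$ over $u\in S$. The observed law is $\mathbf 1^\top f_{\le Y}$.

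As free coordinates, take all table entries except the last entry of each distribution. Assume that these coordinates are algebraically independent over $\mathbb Q$, which holds for almost every $\theta$. A polynomial equation over $\mathbb Q$ that holds at $\theta$ then holds at all parameters, including boundary ones.

Let $\theta'$ be any parameter with the same observed law, with products $f'_S$. The first lemma lets us vary parts of $\theta$ even in equations that contain unknown real coefficients.

**Lemma S1 (Substitution).** Let $\nu$ be a proxy, and let $\Gamma$ be a set of at most $d_\nu-3$ real numbers. There are two levels $t,t'$ of $\nu$ with the following property. Take any valid polynomial equation over $\mathbb Q$ in the elements of $\Gamma$ and in entries $\theta_{u,j}(o)$ with $o_\nu\in\{t,t'\}$. It remains valid if, at these configurations,

- the entries of the table of $\nu$ are replaced by arbitrary real numbers, and
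- the conditional distributions of the children of $\nu$ are replaced by arbitrary vectors summing to one.

*Proof.* For each level $t$ of $\nu$ except the last, form the block of free coordinates $\theta_{u,j}(o)$ with $\nu\in\mathrm{fa}(u)$ and $o_\nu=t$. These $d_\nu-1$ blocks are disjoint. Their union is algebraically independent over the field $\mathbb K$ generated by the tables with $\nu\notin\mathrm{fa}(u)$.

Adjoining $\Gamma$ to $\mathbb K$ lowers the transcendence degree of this union by at most $|\Gamma|$. So we can delete at most $|\Gamma|$ coordinates and leave a set that is algebraically independent over $\mathbb K(\Gamma)$. At least two whole blocks remain. The equation is a polynomial identity in the coordinates of these two blocks. ∎

**Lemma S2 (Change of basis).** Let $s\ne A$ and $Q=\mathrm{pa}(s)$, and suppose that some proxy $\nu<s$ is not in $Q$. Then there are invertible matrices $H=H(o_Q)$ with
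$$f'_{<s}=Hf_{<s},\qquad\theta'_s=H^{-\top}\theta_s,\qquad\mathbf 1^\top H=\mathbf 1^\top.$$

*Proof.* Sum out the variables after $s$ and fix $o_Q$. The observed probabilities form a matrix $\Theta F=\Theta'F'$. The rows of $\Theta$ are the vectors $\theta_s^\top$, indexed by $o_s$. The columns of $F$ are the vectors $f_{<s}$, indexed by the coordinates before $s$ and outside $Q$.

The matrix $\Theta$ has rank $k$ because $d_s\ge k$. The matrix $F$ has rank $k$ at the boundary parameter where $\nu=L$ and all other tables are uniform, and hence also at $\theta$. Two factorizations of a rank-$k$ matrix through $\mathbb R^k$ differ by an invertible $H$, with $F'=HF$ and $\Theta'H=\Theta$. Taking column sums gives $\mathbf 1^\top H=\mathbf 1^\top$. ∎

Call $s$ *resolved* if $f'_{\le s}(o)$ is a permutation of $f_{\le s}(o)$ for every $o$. If every row of every $H(o_Q)$ has a single nonzero entry, then each $H(o_Q)$ is a permutation matrix, so $s$ is resolved.

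Put $B=\{u<s:\mathrm{fa}(u)\not\subseteq Q\}$, and let $E$ consist of the other variables before $s$. The products $f_E$ and $f'_E$ depend only on $o_Q$. With $G(o_Q)=\operatorname{diag}(f'_E)^{-1}H\operatorname{diag}(f_E)$, Lemma S2 gives
$$f'_B=Gf_B,\qquad f'_{E\cup\{s\}}=G^{-\top}f_{E\cup\{s\}}.\tag{S.1}$$
The matrices $G$ and $H$ have the same zero entries.

#### Sufficiency of (G1)

Take $s=Y$ and $\nu\in N\cap\mathrm{pa}(M)$. Then $B$ consists of $M$ and of proxies that are not children of $A$, including $\nu$. Fix the proxy coordinates in $Q$, and write $G=G(a,m)$. Summing (S.1) over $m$ gives
$$f'_{B\setminus\{M\},l}=\sum_jf_{B\setminus\{M\},j}\sum_mG_{lj}(a,m)\,\theta_{M,j}.$$
The left side does not depend on $a$. So the right sides for $a=0$ and $a=1$ are equal, and this equation involves $2kd_M$ entries of $G$.

Apply Lemma S1. Multiply $\theta_{\nu,j}$ by an arbitrary $\lambda_j$. Replace the law of $M$ by a point mass at $m$ when $a=0$, and at $m'$ when $a=1$. Comparing coefficients of $\lambda_j$ gives $G_{lj}(0,m)=G_{lj}(1,m')$. Thus $G$ depends on neither $a$ nor $m$.

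Within $B$, only the table of $M$ involves $a$. Hence
$$\Psi=\sum_{v,m,y}y\,f_{E\cup\{Y\}}(0,v,m,y)^\top f_B(1,v,m).$$
By (S.1), this has the same value at $\theta'$.

#### Sufficiency of (G2)

Call a pairwise incomparable triple *good* if, with $s$ its last member, one of the other members $w$ has $\mathrm{fa}(w)\not\subseteq\mathrm{pa}(s)\cup\{A\}$.

**Lemma S3.** The last member $s$ of a good triple is resolved.

*Proof.* Consider the incomparable pairs $b<c$ in $B$ with $\mathrm{fa}(b)\cup\mathrm{fa}(c)\not\subseteq Q\cup\{A\}$. The triple supplies one. Choose such a pair with $c$ as late as possible.

Write $\{b,c\}=\{w,w'\}$, where some $\nu\ne A$ lies in $\mathrm{fa}(w)\setminus Q$. This $\nu$ is a proxy, because $M\in\mathrm{pa}(Y)$. Split $B$ into $B_-=\{u\in B:u\le c\}$ and $B_+=B\setminus B_-$. By the choice of $c$, every $u\in B_+$ satisfies $w\prec u$, and so is a child of $\nu$.

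Let $\gamma(o_Q)\ne0$ be row $l$ of $G$. Summing (S.1) over the variables in $B_+$ gives
$$g(o):=f'_{B_-,l}(o)=\sum_jf_{B_-,j}(o)\sum_{o_{B_+}}\gamma_j(o_Q)f_{B_+,j}(o).\tag{S.2}$$

Choose $x\in\mathrm{fa}(b)\setminus\mathrm{pa}(c)$. Fix any $o_Q$, complete it to a configuration $o$, and choose a second value for each coordinate. A superscript on $o$ lists the coordinates switched to their other value. The table of $c$ does not involve $x$, and the other tables in $B_-$ do not involve $c$. Therefore
$$g(o)\,g(o^{xc})=g(o^x)\,g(o^c).\tag{S.3}$$

After inserting (S.2), this equation involves at most $4k\prod_{u\in B_+}d_u\le d_\nu-3$ entries of $G$. These entries do not depend on the coordinates outside $Q$. We may thus take the two values of $\nu$ from Lemma S1.

Let $(e,e')=(x,c)$ if $w=b$, and $(e,e')=(c,x)$ if $w=c$. Then $e\in\mathrm{fa}(w)$, $e'\notin\mathrm{fa}(w)$ and $e'\in\mathrm{fa}(w')$. In (S.3), replace the tables in $B_+$ by point masses at $o_{B_+}$. Also multiply $\theta_{w,j}(o)$ and $\theta_{w,j}(o^e)$ by arbitrary $\lambda_j$ and $\lambda'_j$, which is allowed because $d_w\ge3$. With $\beta(o)=\gamma(o_Q)\circ f_{B_-}(o)$, we get
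$$\{\lambda^\top\beta(o)\}\{\lambda'^\top\beta(o^{ee'})\}=\{\lambda^\top\beta(o^{e'})\}\{\lambda'^\top\beta(o^e)\}\quad\text{for all }\lambda,\lambda'.$$
All four vectors are nonzero, so $\beta(o^{e'})$ is a nonzero multiple of $\beta(o)$. The same conclusion holds after switching any coordinate outside $Q$.

Suppose that $\gamma_i(o_Q)$ and $\gamma_j(o_Q)$ are both nonzero for some $i\ne j$. Put $\kappa=f_{B_-,i}/f_{B_-,j}$. If $e'\notin Q$, the proportionality gives
$$\kappa(o)=\kappa(o^{e'}).$$
If $e'\in Q$, choose $\nu'\in\mathrm{fa}(w')\setminus Q$. Using the proportionality at $o$ and at $o^{\nu'}$ eliminates $\gamma$ and gives
$$\kappa(o)\,\kappa(o^{e'\nu'})=\kappa(o^{e'})\,\kappa(o^{\nu'}).$$

Either equation has rational coefficients, so it holds at every positive parameter. Start from uniform tables, and increase $\theta_{w',i}(o)$ slightly at the expense of the entry for another level of $w'$. The left side increases and the right side does not, which is a contradiction. Hence each row of $G$, and so of $H$, has a single nonzero entry. ∎

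**Lemma S4.** Under (G2), some good triple has its last member in $T$.

*Proof.* For $u,w\ne A$, write $u\prec_0w$ if $\mathrm{fa}(u)\setminus\{A\}\subseteq\mathrm{pa}(w)$. This is also a strict partial order. Three $\prec_0$-incomparable members of $T$ form a good triple, so assume there are none. By Dilworth's (1950) theorem, a finite partially ordered set without three pairwise incomparable elements splits into two chains. Split $T$ in this way for $\prec_0$.

Let $b<c<s$ be the triple in (G2), and suppose that it is not good. Then $\mathrm{fa}(b)\setminus\mathrm{pa}(s)=\mathrm{fa}(c)\setminus\mathrm{pa}(s)=\{A\}$. So $c$ is a child of $A$ and $s$ is not. Since $A\prec c$, we have $b\ne A$, and $b$ is also a child of $A$.

It follows that $b$ and $c$ are $\prec_0$-incomparable, and that both are $\prec_0s$. One of them shares a chain with $s$. That chain therefore has consecutive members $u\prec_0u'$ such that $u$ is a child of $A$ and $u'$ is not. In particular, $u$ and $u'$ are incomparable under $\prec$.

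If some $z$ in the other chain is $\prec_0$-incomparable with both, then $\{u,u',z\}$ is good. Otherwise every such $z$ satisfies $z\prec_0u'$ or $u\prec_0z$. Let $T_0$ consist of the first chain up to $u$, together with those $z$ for which $z\prec_0u'$. Every member of $T_0$ is then $\prec_0$ every member of $T\setminus T_0$. So $T\setminus T_0$ is a shorter nonempty final segment with the defining property of $T$, a contradiction. ∎

**Lemma S5.** If some $s\in T$ is resolved, then so is $Y$.

*Proof.* Suppose that $s\ne Y$. By minimality of $T$, some $s'>s$ has a nonparent $\nu\le s$ with $\nu\ne A$. Take the earliest such $s'$. Then $\nu$ is a proxy, and it is a parent of every member of $R=\{u:s<u<s'\}$.

Apply Lemma S2 to $s'$. Fix $o_Q$ and a row $l$, and choose $o_\nu$ by Lemma S1 for the at most $k\prod_{u\in R}d_u$ entries of $H$ that appear below. Since $s$ is resolved, there is an index $i$ with
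$$f_{\le s,i}(o)=f'_{\le s,l}(o)=\sum_jf_{\le s,j}(o)\sum_{o_R}H_{lj}(o_Q)f_{R,j}(o).$$
In the equation between the outer terms, replace the tables in $R$ by point masses at $o_R$, and multiply $\theta_{\nu,j}(o)$ by $\lambda_j$. Comparing coefficients gives $H_{lj}(o_Q)=I(j=i)$. So $s'$ is resolved. Repeat until $Y$ is reached. ∎

By Lemmas S3–S5, for each $o$ there is a permutation $\sigma_o$ with $f'_{\le Y,l}(o)=f_{\le Y,\sigma_o(l)}(o)$. It remains to align these permutations.

Let $W$ be a proxy that is not a child of $A$. Fix $l$ and the values of the proxies before $W$. Write the remaining coordinates as $(a,w,t)$, where $t$ collects those after $W$, and put
$$\tau(a,w,t)=\sigma_o(l),\qquad g(a,w)=\sum_tf_{\le Y,\tau(a,w,t)}(a,w,t).$$
Since $g=f'_{\le W,l}$ is a function of $a$ times a function of $w$,
$$g(0,w)\,g(1,w')=g(0,w')\,g(1,w).\tag{S.4}$$
With $\tau$ held fixed, this is a polynomial equation over $\mathbb Q$. It therefore holds at all parameters.

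Let $w\ne w'$, and suppose that $i=\tau(0,w,t)$ differs from $j=\tau(1,w',t')$. Put mass $1/2$ on level $i$ at the configuration $(0,w,t)$, and mass $1/2$ on level $j$ at $(1,w',t')$. Then (S.4) reads $1/4=0$, which is impossible.

So $\tau$ takes a single value $i$ on $(0,w,\cdot)$ and $(1,w',\cdot)$, and a single value $j$ on $(0,w',\cdot)$ and $(1,w,\cdot)$. If $i\ne j$, a uniform law concentrated on level $i$ violates (S.4). Hence $\sigma_o$ depends only on the proxies before $W$. The sum over $l$ in (2.1) is unchanged by such a relabeling. This proves Theorem 4.1(i). ∎

### S3 Proof of Theorem 4.1(ii) and Corollary 4.1

Suppose first that every proxy is a child of $A$. Exchange levels 1 and 2 of $L$ in all tables at $a=1$. The observed law is unchanged, and the change in $\Psi$ is a polynomial in $\theta$. This polynomial is nonzero at a boundary point where $L=1$ in the control arm, the two levels produce different mediator values in the treated arm, and these values produce different outcomes. It is therefore nonzero almost everywhere.

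Otherwise, since (G2) fails, Dilworth's theorem splits $T\cup\{A\}$ into two $\prec$-chains, $\{A\}\cup C_1$ and $C_2$. If $T=\{Y\}$, take $C_1=\emptyset$ and $C_2=\{Y\}$.

*A path of observationally equivalent parameters.* Let $S$ consist of the variables before $T$ other than $A$. Let $D_a$ be the diagonal matrix with entries $P(A=a,o_S,L=l)$. The observed law is $f_{C_1}^\top D_af_{C_2}$.

Let $\xi$ be the cross product of the first three coordinates of $D_0\mathbf 1$ and $D_1\mathbf 1$, padded with zeros. Put
$$K=\xi\,(1,-1,0,\dots,0),\qquad K_a=-D_a^{-1}K^\top D_a.$$
Then $K\mathbf 1=K_a\mathbf 1=0$. Replacing $f_{C_2}$ by $e^{\delta K}f_{C_2}$, and $f_{C_1}$ by $e^{\delta K_a}f_{C_1}$, leaves the observed law unchanged.

These replacements stay in the model for small $\delta$. The argument is the one behind Kuhn's (1953) theorem on games with perfect recall. Let $\tilde K$ be the matrix attached to a chain. For $u$ in that chain, let $F_u$ be the product of the tables that precede $u$ in the chain, and set, entrywise,
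$$\theta'_u=\frac{e^{\delta\tilde K}(F_u\circ\theta_u)}{e^{\delta\tilde K}F_u}.$$
Both $F_u$ and $\tilde K$ depend only on parents of $u$. So $\theta'_u$ is a valid table, and the product over the chain telescopes as required. At $\delta=0$,
$$\dot\theta_{u,l}=\sum_j\tilde K_{lj}\frac{F_{u,j}}{F_{u,l}}(\theta_{u,j}-\theta_{u,l}).\tag{S.5}$$

*The target moves along this path.* The derivative $\dot\Psi$ is a rational function of $\theta$, so it suffices to find one point where it is nonzero. Consider points where no table depends on its proxy parents and all proxies are uniform, except as stated in Case 4. By (S.5), uniform tables have zero derivative.

Write $\alpha_a$, $p_a(m)$ and $\mu(m)$ for the vectors with entries $P(a,l)$, $P(m\mid a,l)$ and $E[Y\mid A=0,m,l]$.

*Case 1: $T=\{Y\}$.* Here $\xi$ depends on $m$, and
$$\dot\Psi=\sum_m\{\alpha_0\circ p_1(m)\}^\top\xi(m)\,\{\mu_1(m)-\mu_2(m)\}.$$
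The first factor is a positive multiple of the determinant formed from the first three coordinates of $\alpha_0\circ p_1(m)$, $\alpha_0\circ p_0(m)$ and $\alpha_1\circ p_1(m)$. For a given $m$, these vectors can be chosen linearly independent. So $\dot\Psi\not\equiv0$.

In the other cases $M\in T$, so $K$ and $K_a$ depend only on $\alpha_0$ and $\alpha_1$. Choose the ratios $R_l=\alpha_{0,l}/\alpha_{1,l}$ to be distinct. Then $\xi_1\xi_2\ne0$, and the $(1,2)$ entries of $K$, $K_0$ and $K_1$ are nonzero.

*Case 2: $M$ and $Y$ lie in the same chain.* With $\tilde K$ evaluated at $a=0$, the part of $\dot\Psi$ that involves $p_0$ is
$$\sum_{m,l,j}\alpha_{0,l}\,p_{1,l}(m)\,\tilde K_{lj}\,\frac{p_{0,j}(m)}{p_{0,l}(m)}\{\mu_j(m)-\mu_l(m)\}.$$
Let all the $\mu_l(m)$ be equal except for $\mu_2(m_0)$. The expression diverges as $p_{0,1}(m_0)\to0$.

*Case 3: $M\in C_1$ and $Y\in C_2$.* Here
$$\dot\Psi=\sum_{m,l,j}\alpha_{1,l}\,p_{1,l}(m)\,(R_l-R_j)K_{lj}\,\mu_j(m).$$
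This is not identically zero, because $(R_1-R_2)K_{12}\ne0$.

*Case 4: $M\in C_2$ and $Y\in C_1$.* Since $T\ne\{Y\}$, the set $N$ is nonempty. Every proxy in $S\cup C_1$ is $\prec Y$. So each proxy that lies in $N$, or has a parent in $N$, belongs to $C_2$ and is a parent of $M$. Since (G1) fails, one of these proxies, say $Z$, is a child of $A$.

Give $Z$ a general table $r_{a,l}(z)$. The part of $\dot\Psi$ that involves $r_1$ is
$$\sum_{z,m,l,j}\alpha_{0,l}\,r_{0,l}(z)\,\mu_l(m)\,K_{lj}\,\frac{r_{1,j}(z)}{r_{1,l}(z)}\{p_{1,j}(m)-p_{1,l}(m)\}.$$
For $l=1$, only $j=2$ contributes. Choose $\sum_m\mu_1(m)\{p_{1,2}(m)-p_{1,1}(m)\}\ne0$. The expression then diverges as $r_{1,1}(z_0)\to0$ for one level $z_0$.

In every case, $\dot\Psi\ne0$ almost everywhere. ∎

**Proof of Corollary 4.1.** Apply the proof of Lemma S3 with $s=Y$, $(b,c)=(Z,W)$, $w=\nu=Z$ and $B_+=\{M\}$. It uses only $d_Y\ge k$ and $d_Z\ge4kd_M+3$. Lemma S5 is not needed, and the argument from (S.4) uses only two levels of $W$.

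Adding $A\to W$ makes every proxy a child of $A$. Adding $Z\to Y$ gives $N=\emptyset$ and $T=\{Y\}$. In either case, both (G1) and (G2) fail. ∎

### S4 Proofs for Sections 5 and 6

**Proof of Theorem 5.1.** Write $\Delta h_m=h_m^*-h_m$ and $\Delta q_m=q_m^*-q_m$. Then
$$U^*-U=\sum_m\big[\Delta h_m\{A\,I(M=m)+(1-2A)q_m\}+(1-2A)h_m\Delta q_m+(1-2A)\Delta h_m\Delta q_m\big].$$
The first term has mean zero given $X$. Indeed, $\Delta h_m=0$ on the cell $(0,m)$, and (3.3) applies elsewhere. The second term has mean zero given $X$ by (3.2). Equation (3.2) also gives $E[U\mid X]=\pi\eta$. These facts yield the stated identity, with $E[\eta]$ in place of $\psi$.

Under Assumption 3.3, $E[\eta]=\psi$ by Theorem 3.1. Under Assumption 3.5, take $h_m^*=Y\,I(A=0,M=m)$ and keep the other functions correct. The identity gives $E[\eta]=E[(1-A)Yq_M/\pi]$, which is $\psi$ by Theorem 3.2. ∎

**Proof of Theorem 5.2.** A fixed square-integrable function times a uniformly bounded function that tends to zero in $L^2$ also tends to zero in $L^2$. Hence $\|\hat\varphi-\varphi\|=o_p(1)$ in each fold.

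Given the training data, Chebyshev's inequality shows that the centered fold average of $\hat\varphi-\varphi$ is $o_p(n^{-1/2})$. Its conditional mean is $o_p(n^{-1/2})$ by Theorem 5.1 and the Cauchy–Schwarz inequality. The central limit theorem for $\varphi$ gives the first claim. By Markov's inequality, the sample mean of $(\hat\varphi-\varphi)^2$ is $o_p(1)$, which gives the second. ∎

**Proof of Proposition 5.1.** The set $\mathcal P$ of observed laws is semialgebraic, of dimension $D$, say. So are the subset $\mathcal P_0$ on which $\psi$ is determined and the function $\psi$ on that subset. The closure of $\mathcal P$ has a finite stratification into smooth manifolds, compatible with $\mathcal P_0$, such that $\psi$ is smooth on each stratum in $\mathcal P_0$ (Bochnak et al., 1998, Chapter 9).

The parameterization has rank $D$ almost everywhere, so strata of lower dimension have null preimages. For almost every $\theta$, the observed law thus lies in a $D$-dimensional stratum contained in $\mathcal P_0$. Such a stratum is relatively open in the closure of $\mathcal P$.

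Near this law, we have a regular multinomial model with positive cell probabilities. The maximum likelihood estimator of the observed law is consistent, asymptotically normal and efficient in such a model (Birch, 1964). The delta method completes the proof. ∎

**Verification of Section 6.1.** Assumption 3.1 holds by construction. In designs (a) and (b), $\rho\le2$. In design (c), $\rho=\exp\{(M-L)/2-1/4\}$. So Assumption 3.2 holds.

Put $R=Y-A-M=L+\epsilon_2$. Then
$$E[e^{-R}\mid L]=e^{1/2-L}=\frac{P(A=0\mid L)}{P(A=1\mid L)},\qquad E[(R+1)e^{-R}\mid L]=Le^{1/2-L}.$$
Hence $b_1=e^{-AR}$ and $b_2=(R+A)e^{-AR}$ lie in $\mathcal N$. Truncating $M$ shows that $h=Mb_1+b_2=Ye^{-AR}$ lies in $\mathcal H$. For binary $M$, the functions $h_m=mb_1+b_2$ solve (3.2).

For Assumption 3.3 in (a) and (b), write $g=g_a(l)+m\Delta_a(l)$. For $j=0,1,2$, define the integrable functions
$$F_j(l)=\sum_ap(a,l)\big[g_a(l)+s(l)\Delta_a(l)\{1+I(j>a)\}/2\big].$$
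If $E[g\mid Z]=0$, the Gaussian convolution of each $F_j$ vanishes on an interval. It is analytic, so it vanishes everywhere, and thus $F_j=0$. The differences $F_1-F_0$ and $F_2-F_1$ give $\Delta_0=\Delta_1=0$. Then $F_0=0$ gives $E[g\mid L]=0$.

In (c), deconvolution in $Z_1$ gives $\sum_ap(a,l)E[g\mid a,l,S_a=s_a]=0$ for almost all $(l,s_0,s_1)$. Each summand is therefore constant in $s_a$. Completeness of the normal location family shows that $g$ does not depend on $m$, and then $E[g\mid L]=0$.

Assumption 3.5 also follows from Gaussian deconvolution. Finally, in (b), let $\kappa(0)=2$, $\kappa(1)=0$ and $\kappa(2)=-1$, and put
$$q_0=\{3-\Phi(Z_1)\}\kappa(Z_2),\qquad q_1=2I(Z_2=2)+\{\Phi(Z_1)-2\}\kappa(Z_2).$$
Since $E[\Phi(Z_1)\mid L]=2s(L)$, summing over the three values of $Z_2$ gives $E[q_m\mid A,M,L]=A\,I(M=m)$ off the cell $(0,m)$. This implies (3.3). ∎
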